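# Variable Selection and Structure Identification from Few Covariate Paths in Ultrahigh-Dimensional Additive Hazards Models

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards regression; Concurvity; Minimax lower bound; Shared time-dependent covariates; Variable selection.

*MSC 2020:* Primary 62N02; secondary 62C20, 62G08.

**Abstract:** We study sparse additive hazards models in which $n$ exposed subjects share only $K$ covariate paths and are compared with an unexposed cohort. The $p$ covariates are cosines of independent Gaussian processes of regularity $H$ with random phases, conditioned to cover their range. At most $s\ge K$ effects are nonzero, and each has smoothness $\varsigma>1/2$. For $H<1$, under polynomial growth restrictions on $s$ and $\log p$, the selection threshold for a linear effect is $(s/K)^{H/(1-H)}n^{-1/2}$, and the minimax risk is $sn^{-2\varsigma/(2\varsigma+1)}+(s/n)(s/K)^{2H/(1-H)}$. Both results hold up to powers of $\log(np)$. If all effects are known to be linear, the smaller exponent $H$ suffices for selection. For $H>1$, $K=1$, $s\ge2$, $p\to\infty$ and $s\log p=n^{o(1)}$, the minimax risk is $n^{-(1-H/\varsigma)_++o(1)}$.

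## 1. INTRODUCTION

The additive hazards model measures covariate effects as differences in risk (Lin & Ying, 1994). Gaïffas & Guilloux (2012) and Lin & Lv (2013) developed sparse estimation for it, and Bischofberger et al. (2023) studied smooth backfitting of its nonparametric components. Building on Honda & Yabe (2017), Liu et al. (2021) proposed a penalized sieve method that classifies the effects of many time-dependent covariates as zero, linear or nonlinear. With the best choice of knots, their bound on the squared error is $s^2n^{-2\varsigma/(2\varsigma+1)}$.

Liu et al. (2021) use the movement of the covariates to identify the model. They require only the *time average* of the joint covariate density to be positive on a cube. However, every subject must still supply an independent path. This excludes exposures shared by a whole cohort, such as the pollutant levels of a city. The covariates are then observed along a few curves, and one effect may be imitated by a sum of others. This phenomenon is called concurvity (Donnell, Buja, & Stuetzle, 1994). We ask how far the number of paths can be reduced, and at what cost.

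Existing theory does not answer this question. Minimax results for sparse additive regression, such as Raskutti, Wainwright, & Yu (2012), use independent covariate vectors. Tu, Frostig, & Soltanolkotabi (2022) showed that linear regression from trajectories behaves like independent sampling once the number of trajectories is of the order of the dimension. Guo & Zhang (2022) proved that, under a Gaussian population law, nonlinear concurvity is no worse than linear collinearity. We find that along sampled paths it can be worse by a power of $s$.

We obtain three results for the Gaussian-driven paths of Section 2.1. First, for $H<1$ we construct a procedure for selection, structure identification and estimation. The cost of sharing paths enters through the factor $(s/K)^{H/(1-H)}$. Second, under growth restrictions on $s$, we prove that no procedure can improve this factor by more than logarithms. The proof uses many nonlinear effects to conceal a linear one. Third, for a single differentiable exposure path and subpolynomial $s\log p$, we determine the minimax exponent. It drops discontinuously as $H$ passes one.

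Section 2 describes the model and the procedure, and Section 3 states the upper and lower bounds. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

Independent subjects are followed on $[0,1]$. Cohort $0$ has $n$ subjects whose covariates are zero. Each cohort $r=1,\dots,K$ has $n/K$ subjects who share an observed path $\boldsymbol Z(r,\cdot)$ in $[-1,1]^p$. The hazards are $\lambda_0(t)$ and

$$\lambda_r(t)=\lambda_0(t)+F(r,t),\qquad F=\sum_{j=1}^p g_j(Z_j),\qquad g_j(0)=0. \tag{1}$$

The normalization agrees with the form $g_j(z)=z\phi_j(z)$ of Liu et al. (2021). We give $\mathcal T=\{1,\dots,K\}\times[0,1]$ its uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{\mathcal T}$.

Let $e_m(\cos x)=\sqrt2\cos mx$ be the Chebyshev basis. For an effect $g=\theta_0+\sum_{m\ge1}\theta_me_m$, put

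$$\|g\|^2=\sum_{m\ge1}\theta_m^2,\qquad \|g\|_{\rm nl}^2=\sum_{m\ge2}\theta_m^2 .$$

Thus $\|g\|$ is the centred $L_2$-norm under the arcsine law, and $g$ is linear exactly when $\|g\|_{\rm nl}=0$.

Let $\Delta_m(g)$ be the uniform distance from $g$ to the polynomials of degree at most $m$. For fixed $\varsigma>1/2$, define

$$\mathcal G=\{g:\ g(0)=0,\ \Delta_m(g)\le(m+1)^{-\varsigma}\text{ for all }m\ge0\}.$$

By Jackson's theorem, $\mathcal G$ contains every $g$ with $g(0)=0$ for which $g\circ\cos$ has a small enough $C^\varsigma$-norm. Let $\mathcal P_s$ consist of all $(\lambda_0,g_1,\dots,g_p)$ such that every $g_j\in\mathcal G$, the set $\mathcal A=\{j:g_j\ne0\}$ has at most $s$ elements, and all cohort hazards take values in $[0,3]$. The baseline need only be measurable.

Write $L=\log(np)$. Throughout, $n\to\infty$ and

$$2\le s\le p,\qquad 1\le K\le s,\qquad sL^2\le\sqrt n .$$

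The paths are generated from a stationary Gaussian process $X(t)=\sigma\int\varphi(t-v)\,dW(v)$. Here $W$ is a Brownian motion, $\varphi$ is supported in $[0,1/10]$, and the spectral density of $X$ satisfies

$$f(\omega)\asymp(1+|\omega|)^{-1-2H}.$$

The amplitude $\sigma$ is a sufficiently large constant, specified in Lemma A.1. Take independent copies $X_{jr}$ and independent uniform phases $\Theta_{jr}$, and set

$$Z_j=\cos\Xi_j,\qquad \Xi_j(r,t)=\Theta_{jr}+X_{jr}(t).$$

An effect cannot be estimated at values that its covariate never takes. We therefore condition each $Z_j$ on the marginal coverage event

$$\int_{\mathcal T}\psi(Z_j)\ge\frac1{100}\int_0^\pi\psi(\cos x)\,dx\quad\text{for all Borel }\psi\ge0. \tag{2}$$

A statement holds *for typical paths* if the probability of the paths for which it fails tends to zero. All risks are conditional on the paths. The constants $c,C>0$ do not depend on $n,p,s,K$. For $H<1$ we write

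$$\gamma=H/(1-H),\qquad \kappa=(s/K)^\gamma .$$

**Proposition 1** *(Stable identifiability). Choose integers $M,N$ in one of the following ways.*

*(i) $H<1$, $M=\lceil(s^2n)^{1/(2\varsigma)}\rceil$ and $N=\lceil(sL^5/K)^{1/(1-H)}\rceil$.*

*(ii) $H<1$, $M=1$ and $N=\lceil sL^5/K\rceil$.*

*(iii) $H>1$, $K=1$, $sL=n^{o(1)}$, $M$ is as in (i), and $N=\lceil Mn^\epsilon\rceil$ for a fixed $\epsilon>0$.*

*Put $\delta=N^{-H}/L$ and $d_m=\min(1,m\delta)$. For typical paths, simultaneously for all $|S|\le2s$, all coefficients $\theta_{jm}$ and all constants $a$,*

$$\Big\|\sum_{j\in S}\sum_{m=1}^M\theta_{jm}e_m(Z_j)-a\Big\|_{\mathcal T}^2\ge c\sum_{j\in S}\sum_{m=1}^Md_m^2\theta_{jm}^2 . \tag{3}$$

A heuristic count explains the exponent $\gamma$. At time resolution $h$, the paths supply $K/h$ increments of size $h^H$. At the corresponding covariate resolution, the effects have $sh^{-H}$ degrees of freedom. The two numbers balance when $h^H=1/\kappa$.

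### 2.2. Sieve estimation

Split the subjects into $B=\lfloor n/(Kb)\rfloor$ batches, where $b=\lceil C_0\log n\rceil$ and $C_0$ is large. A batch contains $b$ subjects from each exposed cohort and $K$ disjoint groups of $b$ subjects from cohort $0$. Let $\hat\Lambda_r$ and $\hat\Lambda_{0r}$ be their Nelson–Aalen estimators. Each batch estimates $\langle w,F\rangle$ by

$$\hat F(w)=\frac1K\sum_{r=1}^K\int_0^1w(r,t)\,\{d\hat\Lambda_r(t)-d\hat\Lambda_{0r}(t)\}.$$

With a large constant $C_1$, define

$$\eta_n=n^{-\varsigma/(2\varsigma+1)},\quad m_n=M\wedge\lceil n^{1/(2\varsigma+1)}\rceil,\quad \rho_1=\frac{C_1}{\delta}\sqrt{\frac Ln},\quad \rho_2=C_1\eta_n+\rho_1 .$$

Our target is the vector $v$ of rescaled true coefficients $v_{jm}=\theta_{jm}/\rho_{m\wedge2}$, $1\le m\le m_n$.

For $|S|\le2s$, centre the functions $e_m(Z_j)$, $j\in S$, $m\le M$, on $\mathcal T$. By (3) they are linearly independent. Let $w^S_{jm}$ be the dual basis in their span. For $J\subseteq S$, each batch yields the vector

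$$\big(\hat F(w^S_{jm})/\rho_{m\wedge2}\big)_{j\in J,\ m\le m_n}. \tag{4}$$

We combine the batches by the estimator of Lugosi & Mendelson (2019). Given $x\ge1$ and $B\ge Cx$ i.i.d. vectors with covariance $\Sigma$, it lies within Euclidean distance

$$C\{(\operatorname{tr}\Sigma+x\|\Sigma\|)/B\}^{1/2} \tag{5}$$

of their mean with probability at least $1-e^{-x}$. Let $\hat v^{S,J}$ be this estimator for (4) with $x=4|J|L$, extended by zero outside $J$.

### 2.3. Selection algorithm

We compare nested fits, in the spirit of Goldenshluger & Lepski (2011).

**Step 1.** Accept a set $S$ with $|S|\le s$ if, for every nonempty $J$ disjoint from $S$ with $|J|\le s$,

$$|\hat v^{S\cup J,J}|^2\le|J|\quad\text{and}\quad|\hat v^{S\cup J,S\cup J}-\hat v^{S,S}|^2\le6s .$$

**Step 2.** Let $\hat S$ be an accepted set of smallest size, or the empty set if none is accepted.

**Step 3.** Let $\hat g_j$ be the projection of $\sum_m\rho_{m\wedge2}\hat v^{\hat S,\hat S}_{jm}e_m$ onto $\{\|g\|\le1\}$.

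**Step 4.** For $j\in\hat S$, declare the effect nonlinear if $\sum_{m\ge2}(\hat v^{\hat S,\{j\}}_{jm})^2>1$, and linear otherwise.

## 3. ASYMPTOTIC PROPERTIES

The minimax risk given the paths is

$$R_n=\inf_{\hat g}\sup_{\mathcal P_s}E\sum_{j=1}^p\|\hat g_j-g_j\|^2 .$$

We work in the setting of Section 2.1 and use the following conditions.

**Condition 1** Censoring times are independent of failure times and identically distributed within each cohort. Their laws do not depend on the parameter and give probability at least $c$ to $[1,\infty]$.

**Condition 2** $s\eta_n\le1$, $s^2\kappa^2\le n$ and $s\kappa^{2\varsigma+1}\le n$.

**Condition 3** $K=1$, $p\to\infty$ and $sL=n^{o(1)}$.

Condition 1 is the usual assumption on censoring. Condition 2 is used only for the lower bounds with rough paths. Condition 3 is used only for differentiable paths.

**Theorem 1.** *(Selection, structure identification and estimation). Suppose that $H<1$ and Condition 1 holds. Use choice (i) of Proposition 1, so that*

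$$\rho_1\asymp L^{3/2+5\gamma}\,(s/K)^{H/(1-H)}\,n^{-1/2}.$$

*For typical paths, the following statements hold uniformly over $\mathcal P_s$.*

*(i) Suppose that each nonzero effect either is linear with $\|g_j\|\ge3\rho_1$ or satisfies $\|g_j\|_{\rm nl}\ge4\rho_2$. Then all $p$ effects are correctly classified as zero, linear or nonlinear with probability at least $1-1/n$.*

*(ii) Without any condition on signal strength, $E\sum_j\|\hat g_j-g_j\|^2\le C(s\eta_n^2+L^{3+10\gamma}s\kappa^2/n)$.*

*(iii) If all effects are known to be linear, choice (ii) of Proposition 1 gives statement (i) with $\rho_1\asymp L^{3/2+5H}(s/K)^Hn^{-1/2}$.*

The next theorem shows that the gap between the exponents $H/(1-H)$ and $H$ cannot be closed.

**Theorem 2.** *(Lower bounds). Suppose that $H<1$ and Conditions 1–2 hold. For typical paths, the following statements hold.*

*(i) There are two parameters in $\mathcal P_s$ and an index $i$ such that $g_i=0$ under the first, while under the second $g_i$ is linear with*

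$$\|g_i\|\ge cL^{-5/2-5\gamma}\,(s/K)^{H/(1-H)}\,n^{-1/2}.$$

*Under both, every other nonzero effect has $\|g_j\|_{\rm nl}\ge c/s$. Every selector errs with probability at least $1/4$ under one of the two.*

*(ii) $R_n\ge c(s\eta_n^2+L^{-5-10\gamma}s\kappa^2/n)$.*

When $s\rho_2\to0$, the nonlinear effects in Theorem 2(i) meet the requirement of Theorem 1(i). The two theorems then determine the selection threshold for linear effects up to logarithms. In this range, a root-$n$ threshold requires and is attained with $K$ of order $s$, again up to logarithms. The estimation rate $s\eta_n^2$ is already attained when $L^{3+10\gamma}\kappa^2\le n^{1/(2\varsigma+1)}$.

The exponent $\gamma$ diverges as $H\uparrow1$. Beyond that point, even two important variables change the rate in $n$.

**Theorem 3.** *(Differentiable paths). Suppose that $H>1$ and Conditions 1 and 3 hold. For every $\epsilon>0$ and typical paths,*

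$$n^{-(1-H/\varsigma)_+-\epsilon}\le R_n\le n^{-(1-H/\varsigma)_++\epsilon}.$$

*If $\varsigma<H$, then for typical paths $\mathcal A$ is not identifiable over $\mathcal P_s$.*

## 4. EXAMPLES

Admissible processes exist for every $H>0$. Take $\varphi(v)=v_+^{H-1/2}e^{-av}$, multiplied by a smooth cutoff that equals one on $[0,1/20]$ and vanishes beyond $1/10$. For large $a$, the cutoff changes the transform $\Gamma(H+1/2)(a+i\omega)^{-H-1/2}$ by a uniformly small relative amount. In both examples below, $\varsigma=2$ and $p=n$.

**Example 1.** The kernel $\varphi(v)=e^{-v}1_{[0,1/10]}(v)$ gives Brownian roughness, $H=1/2$. We omit logarithms. For $K=1$ and $s\le n^{1/6}$, the minimax risk is $sn^{-4/5}+s^3/n$, and the second term dominates once $s>n^{1/10}$. The selection threshold is $s/\sqrt n$, whereas $\sqrt{s/n}$ suffices in a linear model. For $s=n^{1/3}$ and $n^{1/5}\le K\le s$, the rate $sn^{-4/5}$ is attainable exactly when $K\gtrsim n^{7/30}$.

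**Example 2.** Let $K=1$ and $s=2$. The minimax exponent is $4/5$ for every $H<1$. For $1<H<2$ it is $1-H/2$, which is below $1/2$. For $H>2$ the important variables are not identifiable.

## 5. DISCUSSION

For the rough paths considered here, movement over time can replace almost all variation between subjects. The remaining cost is governed by $(s/K)^{H/(1-H)}$. The setting complements that of Liu et al. (2021). It needs no joint density for the observed covariates, but it assumes independently generated coordinates and an unexposed cohort.

The procedure searches over subsets and uses $s$, $H$ and $\varsigma$, so it establishes attainability and is not proposed as a practical algorithm. We have not determined the powers of $L$, the case $H=1$, or the optimal rates outside Conditions 2 and 3.

## APPENDIX

Besides (5), we use three published results.

**(F1)** (Minsker, 2017, with self-adjoint dilation.) Let $Y_i$ be independent centred Hilbert–Schmidt operators with $\|Y_i\|\le b$. Suppose that $\sum EY_iY_i^*$ and $\sum EY_i^*Y_i$ have norm at most $v$ and trace at most $dv$, where $d\ge2$. For $x\ge\log d$, we have $\|\sum Y_i\|\le C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

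**(F2)** (Talagrand, 1995; Meckes, 2004.) Consider independent vectors in normed spaces, with compact supports of diameter at most $b$. Let a function of them be convex and 1-Lipschitz for the $\ell_2$-sum of the norms. It exceeds its median by $Cb\sqrt x$ with probability at most $4e^{-x}$.

**(F3)** (Berman, 1973.) A centred, locally nondeterministic Gaussian process with incremental variance of order $|t-t'|^{2H}$, $H<1$, has a continuous local time.

The squared Cameron–Martin norm of a function $\phi$ for $X$ is a constant multiple of $\int|\hat\phi|^2/f$. It is therefore equivalent to the squared Sobolev norm of order $H+1/2$. Let $\psi_k$ be disjointly supported translates of a fixed smooth bump rescaled by $h\le5$. Interpolation between integer Sobolev norms gives

$$\Big\|\sum_ka_k\psi_k\Big\|_{\rm CM}\le Ch^{-H}|a| . \tag{A.1}$$

In particular, a single bump shows that

$$\operatorname{Var}\{X(t)\mid X(v),\,v\le t-h\}\ge ch^{2H}. \tag{A.2}$$

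**Lemma A.1** *(Properties of the paths).*

*(i) If $H<1$ and $\sigma$ is large enough, or if $H>1$ and $K=1$, the event (2) has probability at least a constant $\pi_0>0$.*

*(ii) Let $H<1$ and fix $\alpha>0$. Given an interval $I\subseteq[-2,3]$ and $D\le n^\alpha$, the following bounds hold with probability at least $1-(np)^{-\alpha}$:*

$$|X(t)-X(t')|\le C\sqrt L\,h^H\quad\text{if }t,t'\in[-2,3],\ |t-t'|\le h,\ n^{-\alpha}\le h\le1, \tag{A.3}$$

$$\int_Iu(X(t))^2dt\le CL|I|^{1-H}\int_0^{2\pi}u^2 \tag{A.4}$$

*for all trigonometric polynomials $u$ of degree at most $D$.*

**Proof.** (i) Let $H<1$. By (A.2) and (F3), $X/\sigma$ has a continuous, compactly supported local time $\ell$ on $[0,1/10]$. The occupation density of $X$ modulo $2\pi$ is $\sigma^{-1}\sum_k\ell((x+2\pi k)/\sigma)$. As $\sigma\to\infty$, this Riemann sum tends uniformly to $1/(20\pi)$ almost surely. Fix $\sigma$ so that it is everywhere at least $1/100$ with probability at least $3/4$.

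Let $G_i$ be the event that at least half of the $K$ paths of a covariate have this property on the $i$th tenth of $[0,1]$. Markov's inequality gives $P(G_i)\ge1/2$. Each $G_i$ implies (2), whatever the phases.

For $H>1$, consider the event

$$|\Xi_j(t)-(4t-0.4)|\le0.1,\qquad|\Xi_j'(t)-4|\le0.1\qquad(0\le t\le1). \tag{A.5}$$

It implies (2). It has positive probability because the paths are $C^1$ and the Cameron–Martin space contains all smooth compactly supported functions.

(ii) The bound (A.3) follows from the Dudley and Borell inequalities, applied at dyadic values of $h$.

For (A.4), divide the circle into $\lceil D\rceil$ equal arcs $Q$. By (A.2), the conditional probability that $X(t)\in Q$ modulo $2\pi$, given the past up to $t-h$, is at most $C|Q|h^{-H}$. Integration over ordered times yields

$$E\Big(\int_I1_Q(X)\,dt\Big)^k\le k!\,(C|Q||I|^{1-H})^k .$$

Hence, with the required probability, every arc has occupation time at most $CL|Q||I|^{1-H}$. Finally, $|Q|\max_Qu^2\le\int_Qu^2+2|Q|\int_Q|uu'|$. Summing over arcs and using $\|u'\|_2\le D\|u\|_2$ proves (A.4). ■

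Since $\alpha$ is arbitrary, these bounds hold simultaneously for all covariates, all cohorts and polynomially many intervals. This remains true after conditioning on (2).

**Lemma A.2** *(Block matrices with arbitrary means). Let $V_{kj}:\mathbb R^M\to\mathcal H_k$ be finitely many independent, compactly supported random linear maps into Hilbert spaces. Suppose that $j\in S$, $|S|\le2s$ and $\|V_{kj}\|^2\le\mu$. Put $A_{kj}=V_{kj}-EV_{kj}$ and $\Sigma_j=\sum_kEA_{kj}^*A_{kj}$. For $x\ge s\log(4sM)$, with probability at least $1-C4^se^{-x}$,*

$$\sum_k\Big\|\sum_jV_{kj}\theta_j\Big\|^2\ge\frac12\sum_j\theta_j^T\Sigma_j\theta_j-C\mu x|\theta|^2\quad\text{for all }\theta .$$

**Proof.** Fix a small constant $\epsilon$ and replace $V_{kj}$ by $V_{kj}(\Sigma_j+\epsilon^{-2}\mu xI)^{-1/2}$. We may then assume that $\Sigma_j\preceq I$ and $\mu x=\epsilon^2$, and it suffices to prove

$$\|V\theta\|^2\ge\sum_j\theta_j^T\Sigma_j\theta_j-|\theta|^2/2 .$$

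Write $A_J$ for the block columns indexed by $J$. Let $Q$ be a fixed contraction into $\bigoplus_k\mathcal H_k$, with domain of dimension at most $2sM$ and row blocks satisfying $\|Q_k\|^2\le2s\mu$. We claim that

$$P(\|Q^*A_J\|>C\epsilon)\le4e^{-x}. \tag{A.6}$$

Indeed, $Q^*A_J$ is a sum over $(k,j)$ of independent centred matrices of norm at most $C\sqrt s\mu$. Its two variance matrices are bounded by $8s\mu Q^*Q$ and $2s\mu\bigoplus_j\Sigma_j$. By (F1) at level $\log(4sM)$, the median of its norm is at most $C\epsilon$. The norm is convex and 1-Lipschitz in the blocks $A_{kj}$, so (F2) gives (A.6).

Next apply (F1) to $A_S^*A_S$, a sum over $k$ of independent positive matrices of norm at most $8s\mu$. It shows that the median of $\|A_S\|$ is at most $2$. By (F2), $\|A_S\|\le3$ except with probability $4e^{-x}$. For a single column, (F1) at level $x$ gives $\|A_j^*A_j-\Sigma_j\|\le C\epsilon$ except with probability $e^{-x}$.

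For the cross terms we decouple, as in Bourgain & Tzafriri (1987):

$$\sum_{i\ne j}\langle A_i\theta_i,A_j\theta_j\rangle=4\cdot2^{-|S|}\sum_{J\subseteq S}\langle A_J\theta_J,A_{S\setminus J}\theta_{S\setminus J}\rangle .$$

Condition on $A_{S\setminus J}$ and, when its norm is at most $3$, apply (A.6) with $Q=A_{S\setminus J}/3$. A union bound over $J$ gives $\|A_S\theta\|^2\ge\sum_j\theta_j^T\Sigma_j\theta_j-C\epsilon|\theta|^2$.

Finally, let $\bar V=EV$. Applying (A.6) with $Q=\bar V(I+\bar V^*\bar V)^{-1/2}$ gives

$$|\langle\bar V\theta,A_S\theta\rangle|\le C\epsilon(|\theta|^2+\|\bar V\theta\|^2).$$

Expand $\|(A_S+\bar V)\theta\|^2$ and take $\epsilon$ small. ■

**Proof of Proposition 1.** Put $h=1/N$ and divide $\mathcal T$ into the cells $I_k=\{r\}\times[lh,(l+1)h)$, where $k=(r,l)$. For a fixed integer $q$, define

$$\nabla\phi(r,t)=\sum_{i=0}^q(-1)^i\binom qi\phi(r,t\pm2ih),$$

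with the plus sign on cells with $l<N/2$ and the minus sign on the others. Then $\|\nabla\phi\|_{\mathcal T}\le C\|\phi-a\|_{\mathcal T}$ for every constant $a$. For $u(x)=\sum_{m=1}^M\theta_m\sqrt2\cos mx$, write $\|u\|_\delta^2=\sum d_m^2\theta_m^2$.

*Step 1: a bound on each cell.* We show that, except with probability smaller than any fixed power of $1/n$,

$$\int_{I_k}\{\nabla(u\circ\Xi_j)+u(\Xi_j+y)-u(\Xi_j)\}^2\le\mu\|u\|_\delta^2 \tag{A.7}$$

for all $j,k,u$ and $|y|\le2\delta$, where $\mu sL\to0$.

In cases (i) and (ii), take $q=1$. The integrand is then $\{u(x)-u(x')\}^2$, with $|x-x'|\le C\sqrt Lh^H$ by (A.3).

In case (i), split $u$ at frequency $1/\delta$. For the low frequencies, Cauchy–Schwarz bounds the integrand by $C|x-x'|\delta^{-2}\|u\|_\delta^2$. For the high frequencies, apply (A.4) to each of the two terms. As a cell has measure $h/K$, we may take $\mu=CL^3h^{1-H}/K\le C/(sL^2)$.

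In case (ii), the integrand is at most $2|x-x'|^2\delta^{-2}\|u\|_\delta^2$. We may take $\mu=CL^3h/K\le C/(sL^2)$.

In case (iii), choose a noninteger $H'\in(1,H)$ such that $h^{2(H'-H)}\le n^{\epsilon/2}$. By Fernique's theorem, all paths have $C^{H'}$-norm at most $L$ with the required probability. Replace $\Xi_j$ by its Taylor polynomial at $t$ and use Bernstein's inequality $\|u^{(i)}\|_\infty\le M^{i-1}\|u'\|_\infty$. This gives

$$|\nabla(u\circ\Xi_j)|\le C\{Lh^{H'}+(Lh)^qM^{q-1}\}\|u'\|_\infty .$$

Since $LhM\le n^{-\epsilon/2}$, the first term dominates for a large fixed $q$. Also $|u(\Xi_j+y)-u(\Xi_j)|\le2\delta\|u'\|_\infty$, and $\|u'\|_\infty^2\le2M\delta^{-2}\|u\|_\delta^2$ because $M\delta\le1$. We may therefore take $\mu=CL^4n^{-\epsilon/2}$.

*Step 2: independent perturbations.* We first work without conditioning on (2). Fix one residue class of $l$ modulo $2q+2$, and let $k$ range over its cells. Let $\psi_k$ be a smooth bump equal to one on $I_k$ and supported in $I_k$ and its two neighbouring intervals. By (A.1), on an enlarged probability space we can write

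$$\Xi_j=\Xi_j^\circ+c_0h^H\sum_k\xi_{kj}\psi_k ,$$

where $c_0>0$ is a constant and the $\xi_{kj}$ are independent standard normal variables, independent of the $\Xi_j^\circ$.

Draw further independent variables $U_{kj}$, uniform on $[-1,1]$, and put $\zeta_{kj}=\xi_{kj}-U_{kj}/(c_0L)$. Let $\mathcal F$ be generated by all $\Xi_j^\circ$ and $\zeta_{kj}$. This construction has three properties.

* The $U_{kj}$ are independent of the paths.
* The function $\Xi_j-\delta\sum_kU_{kj}\psi_k$ is $\mathcal F$-measurable.
* Given $\mathcal F$, the $U_{kj}$ are independent, with densities on $[-1,1]$ proportional to $\exp[-\{\zeta_{kj}+v/(c_0L)\}^2/2]$.

These densities are at least $c$ when $|\zeta_{kj}|\le L$. That inequality fails with probability at most $Ce^{-cL^2}$.

Define $V_{kj}u=\nabla(u\circ\Xi_j)|_{I_k}$, with the norm $\|\cdot\|_\delta$ on the domain. On $I_k$, the bumps vanish at every point used by $\nabla$ except the first. Given $\mathcal F$, the map $V_{kj}$ therefore depends only on $U_{kj}$. Moreover, (A.7) implies the $\mathcal F$-measurable event that $\|V_{kj}\|^2\le\mu$ for all values of $U_{kj}$.

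Apply Lemma A.2 conditionally on $\mathcal F$, with $x=\alpha sL$ and $\alpha$ large. Write $\Phi=\sum_{j\in S}u_j(\Xi_j)$ and

$$D_j(z)=\int_{-1}^1\!\int_{-1}^1\{u_j(z+\delta v)-u_j(z+\delta v')\}^2\,dv\,dv' .$$

The lower bound on the conditional densities gives, for all $(u_j)_{j\in S}$,

$$\sum_k\int_{I_k}(\nabla\Phi)^2\ge c\sum_{j,k}\int_{I_k}D_j(\Xi_j-\delta U_{kj})-o(1)\sum_j\|u_j\|_\delta^2 . \tag{A.8}$$

For a given $S$, the probability that the norm and density bounds hold on $S$ but (A.8) fails is at most $C4^se^{-\alpha sL}$. Conditioning on (2) multiplies this by at most $\pi_0^{-2s}$. There are at most $(p+1)^{2s}$ sets $S$. Thus (A.8) holds for all of them, except with probability smaller than any prescribed power of $1/n$.

*Step 3: averaging.* Fix a large $\alpha'$. By Markov's inequality, for typical paths the conditional failure probability of (A.8) is at most $n^{-\alpha'}$. Fix such paths and the functions $u_j$, and average (A.8) over the auxiliary variables. The failure event is negligible because $D_j\le CM\delta^{-2}\|u_j\|_\delta^2$. We obtain (A.8) with $D_j(\Xi_j-\delta U_{kj})$ replaced by $\bar D_j(\Xi_j)$, where $\bar D_j(z)=ED_j(z-\delta U)$.

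Now sum over the $2q+2$ residue classes. The function $\bar D_j$ is nonnegative, even and periodic, so (2) gives

$$\int_{\mathcal T}\bar D_j(\Xi_j)\ge c\int_0^{2\pi}D_j\ge c\sum_m\theta_{jm}^2\Big\{1-\frac{\sin^2m\delta}{(m\delta)^2}\Big\}\ge c\|u_j\|_\delta^2 .$$

This proves (3). ■

**Lemma A.3** *(Performance of the procedure). Assume Condition 1 and (3). In case (ii) of Proposition 1, assume also that all effects are linear. Then the classification statement of Theorem 1(i) holds, and the risk is at most $Cs\rho_2^2$.*

**Proof.** Consider a group of $b$ subjects with hazard $\lambda$, number at risk $Y$ and counting-process martingale $\mathcal M$. Its Nelson–Aalen estimator satisfies

$$\int w\,d\hat\Lambda=\int w\lambda1_{\{Y>0\}}\,dt+\int wY^{-1}1_{\{Y>0\}}\,d\mathcal M .$$

Each subject remains at risk throughout with probability at least $c$. Hence $P\{Y(1)=0\}\le1/n$ and $E(Y^{-1}1_{\{Y>0\}})\le C/b$. Independence of the groups gives

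$$|E\hat F(w)-\langle w,F\rangle|\le C\|w\|_{\mathcal T}/n,\qquad\operatorname{Var}\hat F(w)\le C\|w\|_{\mathcal T}^2/(Kb).$$

By (3), the Gram matrix of the dual basis is at most $C\operatorname{diag}(d_m^{-2})$. Also $\sum_{m\le m_n}d_m^{-2}\le m_n+2\delta^{-2}$. The covariance $\Sigma$ of (4) therefore satisfies

$$\operatorname{tr}\Sigma/B\le C|J|/C_1^2,\qquad\|\Sigma\|/B\le C/(C_1^2L).$$

Suppose that $S\supseteq\mathcal A$. Replacing the effects by their best polynomial approximations of degree $M$ changes $F$ uniformly by at most $n^{-1/2}$. It changes the coefficient vector by at most $n^{-1/2}$ as well. Thus the mean of (4) is within $C\delta^{-1}n^{-1/2}/\rho_1\le C/C_1$ of $v_J$.

Since $B\ge csL^3$, the bound (5) applies. For large $C_1$ it gives

$$|\hat v^{S,J}-v_J|^2\le|J| \tag{A.9}$$

except with probability $e^{-4|J|L}$. Consider the pairs with $S\supseteq\mathcal A$ and $|S\setminus\mathcal A|\le|J|$. At most $(2p^2)^k$ of them have $|J|=k$. Hence (A.9) holds for all these pairs with probability at least $1-1/n$. We work on this event.

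The set $\mathcal A$ is accepted in Step 1, so $|\hat S|\le|\mathcal A|$. Put $J=\mathcal A\setminus\hat S$, and note that $|\hat S\setminus\mathcal A|\le|J|$. If $J$ is empty, then $\hat S=\mathcal A$. Otherwise, acceptance of $\hat S$ and (A.9) give

$$|v_J|\le2\sqrt{|J|},\qquad|\hat v^{\hat S,\hat S}-v|\le\sqrt{6s}+\sqrt{2s}.$$

The second bound also holds when $J$ is empty. Truncation at $m_n$ changes each effect by at most $\eta_n\le\rho_2$ in norm, so the loss is at most $Cs\rho_2^2$. Off our event the loss is at most $4s$. This proves the risk bound.

Under the signal condition, $|v_j|\ge3$ for every $j\in\mathcal A$, which forces $J$ to be empty. The nonlinear part of $v_j$ has norm either zero or at least $3$. By (A.9) for singletons, Step 4 makes no error. ■

**Proof of Theorem 1.** Combine Lemma A.3 with cases (i) and (ii) of Proposition 1. ■

For the lower bounds, put $s'=\lfloor s/2\rfloor$, $\mathcal J=\{1,\dots,s'\}$ and $\mathcal I=\{s'+1,\dots,2s'\}$. Define

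$$s_0=s'/(KL^5),\qquad\tau=L^5s_0^{-2\gamma},$$

so that $\kappa^{-2}\le\tau\le CL^{5+10\gamma}\kappa^{-2}$. For polynomials $u_j=\sum_mu_{jm}e_m$, write $[u]^2=\sum_{j,m}m^2u_{jm}^2$.

**Lemma A.4** *(Concealment of linear effects). Let $H<1$. For typical paths, there is a linear map $\beta\mapsto(u_j^\beta)_{j\in\mathcal J}$ from $\mathbb R^{\mathcal I}$ to odd polynomials of degree at most $\kappa$ such that $[u^\beta]^2\le3|\beta|^2$. Moreover, for every coordinate unit vector $\beta$,*

$$\Big\|\sum_{i\in\mathcal I}\beta_ie_1(Z_i)-\sum_{j\in\mathcal J}u_j^\beta(Z_j)\Big\|_{\mathcal T}^2\le3\tau .$$

**Proof.** If $s_0<1$, take $u^\beta=0$. Otherwise let $M_0=s_0^\gamma$ and $N_0=M_0^{1/H}$. We use ridge approximation by random features, as in Bach (2017). On $L_2(\mathcal T)$ define

$$\mathcal K_j=\sum_{m\le M_0,\ m\text{ odd}}m^{-2}e_m(Z_j)\otimes e_m(Z_j),$$

$$\|w\|_*^2=\frac1K\sum_r\int\{(1+|\omega|)\wedge N_0\}^{-2H}|\hat w_r(\omega)|^2\,d\omega ,$$

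where $w_r=w(r,\cdot)$ is extended by zero.

*Step 1: the mean operator.* We first work without conditioning on (2). Put $\phi_{mr}=\int w_re^{imX_{jr}}dt$. The function

$$Ee^{im\{X(t)-X(0)\}}=\exp\Big\{m^2\int(e^{i\omega t}-1)f(\omega)\,d\omega\Big\}$$

is the characteristic function of a compound Poisson law. Its atom at zero accounts for $|E\phi_{mr}|^2$. Hence $\operatorname{Var}\phi_{mr}=\int|\hat w_r|^2p_m$, where $p_m$ is the density of its continuous part. We claim that

$$p_m(\omega)\ge cm^2a^{-1-2H}\quad\text{when }a=1+|\omega|\text{ and }m\le a^H. \tag{A.10}$$

For a large constant $T$, choose $c_T>0$ such that $f_1=c_Ta^{-1-2H}1_{[-Ta,Ta]}\le f$. Let $\nu$ be the symmetric compound Poisson law with jump intensity $m^2(f-f_1)$. For $y=(T-1)a$,

$$\nu(|v|>y)\le m^2\int\min(1,v^2/y^2)f(v)\,dv\le Cm^2y^{-2H}\le1/2 .$$

Also $m^2\int f_1\le C$. Keeping the event of exactly one jump from $m^2f_1$ gives $p_m\ge cm^2f_1*\nu$, which proves (A.10).

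We now account for coverage. Divide the driving noise on $[-1/10,1]$ into eleven blocks $W_0,\dots,W_{10}$ of length $1/10$, each including all cohorts. By the Efron–Stein inequality, for some $i$ the variance of $\phi_{mr}$ over $W_i$, given the other blocks, has mean at least $\operatorname{Var}\phi_{mr}/11$. This conditional variance depends only on $W_{i-1}$ and $W_{i+1}$.

Choose an event $G_{i'}$ from the proof of Lemma A.1 that involves none of these three blocks. Independence gives

$$E(|\phi_{mr}|^21_{G_{i'}})\ge\operatorname{Var}\phi_{mr}/22 .$$

The union of the $G_{i'}$ implies (2) and does not involve the phases. The average of $\langle w,e_m(Z_j)\rangle^2$ over the phases is $K^{-2}\sum_r|\phi_{mr}|^2$. Summing (A.10) over odd $m$ therefore shows that, under the conditioned law,

$$E\langle w,\mathcal K_jw\rangle\ge\frac c{K^2}\sum_r\int_{1+|\omega|\le N_0}(1+|\omega|)^{-1-H}|\hat w_r|^2\,d\omega .$$

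Since $s_0=N_0^{1-H}$ and $\tau=L^5N_0^{-2H}$, it follows that

$$s'E\langle w,\mathcal K_jw\rangle+\tau\|w\|_{\mathcal T}^2\ge cL^5\|w\|_*^2 . \tag{A.11}$$

*Step 2: a single operator.* Let $\Omega_j$ be the event that all paths of covariate $j$ satisfy (A.3) and (A.4), with $I=[-2,3]$, $D=M_0$ and $\alpha$ large. Let $u$ be a centred trigonometric polynomial of degree at most $M_0$ with $\|u'\|_2\le C$. Put $\phi=\chi\,u(\Xi_j(r,\cdot))$, where $\chi$ is smooth, equals one on $[0,1]$ and is supported in $[-1,2]$.

Take $0\le h'\le h$ and $1/N_0\le h\le1$, and set $\varrho=C\sqrt Lh^H$. On $\Omega_j$,

$$|u(\Xi_j(r,t+h'))-u(\Xi_j(r,t))|^2\le\varrho\int_{-\varrho}^{\varrho}u'(\Xi_j(r,t)+y)^2\,dy .$$

By (A.4) and $\|u\|_\infty\le C$, we obtain $\|\phi(\cdot+h')-\phi\|_2^2\le CL^2h^{2H}$. Averaging over $h'$ and using Plancherel's identity gives $\int_{|\omega|\ge1/h}|\hat\phi|^2\le CL^2h^{2H}$. A sum over dyadic $h$ then yields

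$$\int\{(1+|\omega|)\wedge N_0\}^{2H}|\hat\phi|^2\,d\omega\le CL^3 .$$

Apply Cauchy–Schwarz in $(r,\omega)$ and take the supremum over $u$. We find that

$$\langle w,\mathcal K_jw\rangle\le CL^3\|w\|_*^2\quad\text{on }\Omega_j. \tag{A.12}$$

*Step 3: concentration.* Let $\Gamma=s'E(\mathcal K_j1_{\Omega_j})+\tau I$. For large $\alpha$, the indicator changes $s'E\mathcal K_j$ by at most $\tau/2$ in norm. By (A.11) and (A.12), the independent positive operators $\Gamma^{-1/2}\mathcal K_j1_{\Omega_j}\Gamma^{-1/2}$ have norm at most $CL^{-2}$. The mean of a sum of $s'$ of them is at most $I$ and has trace at most $Cs/\tau\le n^C$.

By (F1), the sums over $\mathcal I$ and over $\mathcal J$ are within $CL^{-1/2}$ of their means with probability tending to one. All the $\Omega_j$ also hold with probability tending to one. Writing $\mathcal K=\sum_{j\in\mathcal J}\mathcal K_j$, we conclude that for typical paths

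$$\sum_{i\in\mathcal I}\mathcal K_i\preceq\tfrac32\Gamma\preceq3(\mathcal K+\tau I).$$

For $F_\beta=\sum_i\beta_ie_1(Z_i)$, this implies $F_\beta\otimes F_\beta\preceq3|\beta|^2(\mathcal K+\tau I)$. Minimizing over odd polynomials of degree at most $M_0$ therefore gives

$$\min_u\Big\{\Big\|F_\beta-\sum_{j\in\mathcal J}u_j(Z_j)\Big\|_{\mathcal T}^2+\tau[u]^2\Big\}=\tau\langle F_\beta,(\mathcal K+\tau I)^{-1}F_\beta\rangle\le3\tau|\beta|^2 .$$

The minimizer is linear in $\beta$ and has the required properties. ■

**Proof of Theorem 2.** Take $\lambda_0=2$. The Kullback–Leibler divergence between the laws of one censored observation under hazards $\lambda,\lambda'\in[1,3]$ is at most

$$\int_0^1\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\,dt\le\int_0^1(\lambda-\lambda')^2dt .$$

Thus, whenever $|F|,|F'|\le1$, the full samples satisfy

$$\mathrm{KL}\le n\|F-F'\|_{\mathcal T}^2 . \tag{A.13}$$

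Let $a=c_1(n\tau)^{-1/2}\le c_1\kappa/\sqrt n$. For $\beta\in\{0,a\}^{\mathcal I}$, set $g_i=\beta_ie_1$ on $\mathcal I$, $g_j=-u_j^\beta$ on $\mathcal J$, and all other effects equal to zero. By Lemma A.4 and Cauchy–Schwarz,

$$\Delta_m(u_j^\beta)\le C(m+1)^{-1/2}\sqrt s\,a,\qquad\|F\|_\infty\le Csa .$$

Moreover, $\Delta_m(u_j^\beta)=0$ when $m+1>\kappa$. Condition 2 gives $\sqrt s\,a\,\kappa^{\varsigma-1/2}\le c_1$ and $sa\le c_1$. For small $c_1$, twice each effect therefore belongs to $\mathcal G$, and $|F|\le1/2$. By linearity and (A.13), changing one coordinate of $\beta$ gives divergence at most $3na^2\tau=3c_1^2$.

(i) Add $c_2e_3/s$ to each effect in $\mathcal J$. For small $c_2$, the parameters remain in $\mathcal P_s$. Compare $\beta=0$ with the vector whose only nonzero coordinate is $\beta_i=a$. If $c_1\le c_2/4$, every effect in $\mathcal J$ has nonlinear norm at least $c_2/(2s)$ under both parameters. By Pinsker's inequality, the total variation distance is at most $1/2$. The two active sets differ, which proves (i).

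(ii) Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to $\{0,a\}^{\mathcal I}$, gives $R_n\ge csa^2$. This is the second term of the bound.

For the first term, divide $(0,\pi/2)$ into $2m$ equal intervals, where $m=\lceil n^{1/(2\varsigma+1)}\rceil$. For each $j\le s$, at least $m$ of them are occupied by $\arccos Z_j$ on a set of measure at most $1/m$. On each of $m$ such intervals, let $g_j\circ\cos$ be either zero or a smooth mean-zero bump of height $cm^{-\varsigma}$. Let it vanish elsewhere on $[0,\pi]$.

These effects belong to $\mathcal G$, and $|F|\le cs\eta_n\le1$. The bumps are orthogonal, with squared norms of order $m^{-2\varsigma-1}$. By (A.13), changing one of them gives divergence at most $c^2$. Assouad's lemma now gives $R_n\ge csm^{-2\varsigma}$. ■

**Proof of Theorem 3.** Proposition 1(iii) and Lemma A.3 give, for every fixed $\epsilon'>0$,

$$R_n\le n^{o(1)}\big(\eta_n^2+n^{-1+H/\varsigma+2H\epsilon'}\big).$$

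The second term dominates. The zero estimator also gives $R_n\le s=n^{o(1)}$. Together these prove the upper bound.

For the lower bound, fix a noninteger $H'\in(1,H)$. With a positive probability that does not depend on $n$, a covariate satisfies both (A.5) and $\|\Xi_j\|_{C^{H'}}\le C$. Since $p\to\infty$, typical paths contain two such covariates, which we label $1$ and $2$.

Fix a nonzero smooth function $\psi$ supported in $[0.9,1.2]$. Then $\tilde\psi=\psi\circ\Xi_1\circ\Xi_2^{-1}$ is supported in $[0.7,1.4]$ and has bounded $C^{H'}$-norm. Define $g(\cos x)=\psi(x)$ and $\tilde g(\cos x)=\tilde\psi(x)$ for $x\in[0,\pi]$. Both functions vanish at zero. Since $\Xi_1$ and $\Xi_2$ stay in $[-0.5,3.7]$,

$$g(Z_1(t))=\tilde g(Z_2(t))\quad\text{for all }t\in[0,1].$$

If $\varsigma<H$, choose $H'>\varsigma$. For small $c$, the effects $(cg,-c\tilde g)$ belong to $\mathcal G$ and give the same hazards as the zero effects. Hence $\mathcal A$ is not identifiable and $R_n\ge c$.

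If $\varsigma\ge H$, let $D=\lceil n^{1/(2\varsigma)}\rceil$. By Jackson's theorem, there is a polynomial $P$ of degree at most $D$ with $P(0)=0$ and $\|\tilde g-P\|_\infty\le CD^{-H'}$. It satisfies $\Delta_m(P)\le C(m+1)^{-H'}$ for $m<D$.

With $a=cD^{H'-\varsigma}$, the effects $(ag,-aP)$ therefore belong to $\mathcal G$ and give $\|F\|_\infty\le Ccn^{-1/2}$. Take $\lambda_0=2$ and compare them with the zero effects. By (A.13) and the two-point bound,

$$R_n\ge ca^2\ge cn^{-1+H'/\varsigma}.$$

Taking $H'$ close to $H$ completes the proof. ■
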